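\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\wl}{\widetilde\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\NB}{NB}

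\title{Hidden Contagion in Generalized Multivariate\\ Hawkes Processes with Hawkes Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinate of a generalized multivariate Hawkes process (GMHP) can be a Hawkes process in its own filtration and still be excited by the other coordinates. We determine how much contagion can be hidden in this way. We work on a finite horizon with non-explosive linear GMHPs that have deterministic kernels, any dimension and arbitrary Borel marks. The prescribed margin has a compact mark space, a continuous positive baseline, and a continuous, integrably bounded convolution kernel $h$ with a diagonal limit $a(y)=h(0+,y,y)$. We give an exact formula for the supremum of the transfer entropy into the margin. It never exceeds half the trace of $h(0+)$ per unit of time. Events with marks in $\{a=0\}$ are never triggered from outside, whereas nearly all the remaining events can be. Thus weak Hawkes consistency forces strong consistency if and only if the trace vanishes. For several prescribed margins, with auxiliary marks allowed, we characterize the possible excitation graphs. We also show that without simultaneous events the mutual information of the margins is at most half the sum of their traces per unit of time, and that the constant one half is optimal.

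\medskip
\noindent{\small\textbf{Mathematics Subject Classification (2020):} 60G55, 60G35, 60J80, 94A17.}
\end{abstract}

\tableofcontents

\section{Introduction}

The processes introduced by Hawkes \cite{Haw} describe events that raise the rate of later events. Bielecki, Jakubowski and Niew\k{e}g\l owski \cite{BJN} defined generalized multivariate Hawkes processes (GMHPs), in which coordinates can depend on one another in two ways: they can excite each other, and they can have events at the same time. Their work belongs to the theory of structured dependence \cite{BJNbook}, which seeks multivariate models with prescribed coordinates. One of their motivating problems is to model earthquakes in several regions jointly, in agreement with the local data of each region.

A coordinate has two compensators, one in the filtration of the whole process and one in its own filtration. Section 3.2 of \cite{BJN} computes the first, describes the second as a projection, and leaves open how the first is related to the law of the coordinate. We study this relation in the direction needed for modelling. Suppose that the law of a coordinate is known to be that of a given Hawkes process. Can the other coordinates excite it, and how strongly? In the language of structured dependence, we ask when weak consistency implies strong consistency, and how large the gap between them can be.

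The answer is governed by the marginal kernel at lag zero. Take for simplicity an unmarked margin on $[0,T]$ with intensity $\wl_t=\mu+\int_{(0,t)}h(t-s)\,dM_s$, where $\mu>0$, and $h$ is continuous with $a=h(0+)<\infty$. If $a=0$, then no event outside the coordinate excites it. If $a>0$, then the fraction of its events that are triggered from outside can be arbitrarily close to one. The flow of information is nevertheless limited. The supremum, over all GMHPs with this margin, of the transfer entropy into $M$ equals
\begin{equation}\label{eq:intro}
\bE\int_0^T\wl_t\Big(\psi\big(1+\wl_t/a\big)-\log\big(\wl_t/a\big)\Big)dt\;<\;\frac{aT}{2},
\end{equation}
where $\psi$ is the digamma function. The last bound does not involve the baseline, the branching ratio, or the size of the surrounding system. Theorem \ref{thm:main} proves these statements for margins with compact mark spaces.

The result also identifies the role of simultaneous events. Without them, the mutual information between Hawkes margins is bounded in terms of the kernels at lag zero, and margins whose kernels vanish there must be independent (Theorem \ref{thm:info}).

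The ambiguity between true and apparent contagion is classical: the P\'olya process is also a mixed Poisson process with a gamma mixing law \cite{Lun,Fel}. Our constructions rest on this fact and on the conjugacy of the gamma and Poisson laws. The recent preprint \cite{Cox} determines which stationary Hawkes processes with continuous kernels are Cox processes, using mixed moments of groups of points; those with exponential kernels are. Jung and Lee \cite{JL} study spurious cross-excitation caused by common signals, in particular at the level of spectra. Li and Pang \cite{LP} study the splitting and aggregation of Hawkes processes, and Jin and Huang \cite{JH} detect finitely many latent components through rank conditions on covariances. In the problem treated here the whole law of the margin is prescribed, while the unobserved part has arbitrary marks and may be excited by the margin in return. The main new tool is a Jensen-type inequality for the generating functional at \emph{negative} arguments (Lemma \ref{lem:signed}).

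Several restrictions should be kept in mind. All processes are linear, have deterministic kernels, and start empty at time zero. As in \cite{BJN}, the kernels of the surrounding process may be inhomogeneous in time, and the constructions of Sections \ref{sec:constr} and \ref{sec:several} use this freedom. The exact suprema concern one prescribed margin. When several margins are prescribed we find all possible excitation graphs and an information bound with the best constant, but not the maximal information for each given family of margins.

The paper is organized as follows. Section \ref{sec:def} contains the definitions. In Section \ref{sec:main} we state the main theorem and prove its upper bounds. Section \ref{sec:constr} constructs processes that approach these bounds. Section \ref{sec:several} treats several margins. Section \ref{sec:markov} gives, for a class of smooth unmarked margins, a construction with convolution kernels and no simultaneous events. Section \ref{sec:app} discusses applications, and the Appendix collects technical results.

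\section{Generalized multivariate Hawkes processes and their margins}\label{sec:def}

\subsection{Definition}

Fix $T<\infty$. A \emph{generalized Hawkes process} with a Borel mark space $\cX$ is a marked point process $N$ on $(0,T]$ whose compensator, in its completed natural filtration $(\cF_t)$, is $\kappa(t,dy)\,dt$ with
\begin{equation}\label{eq:kappa}
\kappa(t,dy)=\eta(t,dy)+\int_{(0,t)\times\cX}f(t,s,x,dy)\,N(ds,dx).
\end{equation}
Throughout, $\eta$ and $f$ are deterministic, non-negative, finite kernels such that
\[
\int_0^T\eta(t,\cX)\,dt<\infty,\qquad \int_s^Tf(t,s,x,\cX)\,dt<\infty\quad\text{for all }(s,x),
\]
and $N$ has almost surely finitely many points. We assume no continuity of $\eta$ or $f$ and no moments of $N$. For $s<t$, let $\kappa_s(t,dy)$ be the right-hand side of \eqref{eq:kappa} with the time integral restricted to $(0,s]$.

We use three standard facts; see \cite{Jac,LB} for (F1) and (F3), and \cite{HO} and \cite[Section 4]{BJN} for the cluster construction behind (F2).
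\begin{itemize}
\item[(F1)] If the intensity of a marked point process, in some filtration, is a given predictable function of its own past, then this function determines its law.
\item[(F2)] Given $\cF_s$, the points of $N$ after time $s$ are distributed as a union of independent clusters whose roots form a Poisson process with intensity $\kappa_s(u,dx)\,du$. In a cluster, each point $(u,x)$ independently has a Poisson process of children with intensity $f(r,u,x,dy)\,dr$, $r>u$.
\item[(F3)] Suppose that the intensity of a marked point process has a density $\kappa(t,y)$ with respect to a $\sigma$-finite measure on the marks. Then its law, restricted to finite configurations $(t_j,x_j)_{j\le n}$, has the density $\prod_j\kappa(t_j,x_j)\exp\{-\int_0^T\kappa(t,\cX)\,dt\}$.
\end{itemize}

Following \cite{BJN}, a \emph{GMHP} of dimension $d$ is a generalized Hawkes process with mark space
\[
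E^\Delta=\prod_{i=1}^d\big(E_i\cup\{\Delta\}\big)\setminus\{(\Delta,\dots,\Delta)\},
\]
where the $E_i$ are Borel spaces. An event with mark $x$ \emph{involves} $i$ if $x_i\ne\Delta$. It is a \emph{common event} if it involves at least two indices. The coordinate $N^i$ consists of the events that involve $i$, with marks $x_i$.

\subsection{Hawkes margins and consistency}

\begin{definition}\label{def:margin}
A \emph{Hawkes margin} $(S,\rho,\mu,h)$ consists of a compact metric space $S$, a non-zero finite Borel measure $\rho$ on $S$, and continuous functions
\[
\mu:[0,T]\times S\to[0,\infty),\qquad h:(0,T]\times S\times S\to[0,\infty).
\]
We require that $\mu(t,y)>0$ for $t>0$, that $h(t,x,y)\le\bar h(t)$ for some $\bar h\in L^1(0,T)$, and that
\[
a(w)=\lim_{(t,x,y)\to(0,w,w)}h(t,x,y)\in[0,\infty]
\]
exists for every $w\in S$. The \emph{trace} of the margin is $\tr h=\int_Sa\,d\rho$.
\end{definition}

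The function $a:S\to[0,\infty]$ is automatically continuous. With the margin we associate the generalized Hawkes process $M$ that has intensity $\wl_t(dy)=\wl(t,y)\rho(dy)$, where
\begin{equation}\label{eq:own}
\wl(t,y)=\mu(t,y)+\int_{(0,t)\times S}h(t-s,x,y)\,M(ds,dx).
\end{equation}
By Lemma \ref{lem:mom}, the number of its points has finite mean. If $S$ is finite and $\rho$ is the counting measure, then $M$ is a classical multivariate Hawkes process and $\tr h=\sum_yh(0+,y,y)$.

\begin{definition}
A \emph{realization} of the margin is a GMHP $N$, an index $i$ and a Borel map $\pi:E_i\to S$, such that applying $\pi$ to the marks of $N^i$ gives a process with the law of $M$. We denote this process by $M$ and its completed natural filtration by $(\cG_t)$. Its intensity in $(\cF_t)$ is
\[
\lambda_t(B)=\kappa(t,D_B),\qquad D_B=\{x\in E^\Delta:\ x_i\in\pi^{-1}(B)\}.
\]
The realization is \emph{strongly consistent} if $\lambda_t=\wl_t$ holds $dt\otimes\bP$-almost everywhere.
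\end{definition}

When $\pi$ is the identity, being a realization means that $N^i$ is the prescribed Hawkes process in its own filtration. This is \emph{weak consistency}. A general $\pi$ allows the coordinate to carry auxiliary marks.

\subsection{Two measures of contagion}

Let $\ell(x,m)=x\log(x/m)-x+m\ge0$, with $\ell(0,0)=0$ and $\ell(x,0)=\infty$ for $x>0$. For finite measures put $H(\nu|\tilde\nu)=\int\ell(d\nu/d\tilde\nu,1)\,d\tilde\nu$ if $\nu\ll\tilde\nu$, and $H(\nu|\tilde\nu)=\infty$ otherwise. For a realization we define
\begin{align*}
\cT&=\bE\int_0^TH(\lambda_t|\wl_t)\,dt,\\
\cE&=\bE\int_0^T\int_{(0,t)\times\{x_i=\Delta\}}f(t,s,x,D_S)\,N(ds,dx)\,dt.
\end{align*}
The quantity $\cT$ is the continuous-time \emph{transfer entropy} \cite{SPL} into $M$ from everything else recorded by $N$. In the cluster picture, $\cE$ is the expected number of events of $M$ whose parent does not involve $i$.

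For $m>0$ and $0<a<\infty$ put
\begin{equation}\label{eq:Psi}
\Psi_a(m)=m\big(\psi(1+m/a)-\log(m/a)\big),
\end{equation}
and let $\Psi_0(m)=0$ and $\Psi_\infty(m)=\infty$. Lemma \ref{lem:Psi} lists the properties of this function.

\begin{example}
Let $S$ be a point of mass one, and let $\mu$ and $h\equiv a$ be positive constants. Then $M$ is a mixed Poisson process with rate $\Gamma e^{at}$, where $\Gamma$ is gamma distributed with shape $\mu/a$ and scale $a$. Given $\cG_t$, the rate $\Gamma e^{at}$ is gamma distributed with shape $\wl_t/a$ and scale $a$. An observer who knows $\Gamma$ therefore has an informational advantage at the rate $\Psi_a(\wl_t)$. We will see that this example describes the extremal behaviour of every Hawkes margin.
\end{example}

\section{The maximal hidden contagion}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $(S,\rho,\mu,h)$ be a Hawkes margin. With suprema taken over all its realizations, in all dimensions, the following hold.
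\begin{itemize}
\item[i)] $\displaystyle\sup\cT=\bE\int_0^T\!\!\int_S\Psi_{a(y)}\big(\wl(t,y)\big)\,\rho(dy)\,dt\ \le\ \frac T2\tr h.$
\item[ii)] $\sup\cE=\bE\,M\big((0,T]\times\{a>0\}\big)$.
\item[iii)] Every realization is strongly consistent if and only if $\tr h=0$.
\end{itemize}
All three assertions remain true if one admits only bivariate realizations with $N^1=M$.
\end{theorem}

In this section we prove the upper bounds in i) and ii). The proof is completed in Section \ref{sec:just}.

\subsection{The generating functional at negative arguments}

If $\nu$ is a Poisson variable with mean $\eps\lambda$, then $\bE(1-z/\eps)^\nu=e^{-z\lambda}$. So the Laplace transform of an intensity can be read from the count in a short interval, but only at a large negative argument of the generating function. For a Hawkes process the variable $(1-z/\eps)^\nu$ changes sign and need not be integrable. We will cut the interval into pieces and take conditional expectations one piece at a time. The next lemma shows that each step returns a positive and bounded variable.

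For a generalized Hawkes process $N$, let $\cY_t$ be the set of random variables
\begin{equation}\label{eq:Y}
Y=\exp\Big\{-c-\int_{(0,t]\times\cX}\varphi\,dN\Big\},
\end{equation}
where $c\in[0,\infty)$ and $\varphi$ is a deterministic measurable function with values in $[0,\infty)$.

\begin{lemma}\label{lem:signed}
Let $D\subset\cX$ be measurable, $s<t$, $\gamma>0$ and $\nu=N((s,t]\times D)$. Suppose that $\bE(1+\gamma)^\nu<\infty$. For $Y$ as in \eqref{eq:Y} put $Y'=\bE[(1-\gamma)^\nu Y\,|\,\cF_s]$. Then there is a deterministic function $V$, with $0\le V\le1+\gamma$, such that
\begin{equation}\label{eq:Yprime}
Y'=\exp\Big\{-c-\int_{(0,s]\times\cX}\varphi\,dN-\int_s^t\!\!\int_\cX V(u,x)\,\kappa_s(u,dx)\,du\Big\}.
\end{equation}
In particular $Y'\in\cY_s$. Moreover,
\begin{equation}\label{eq:jensen}
-\log Y'\le\bE[\gamma\nu-\log Y\,|\,\cF_s].
\end{equation}
\end{lemma}

\begin{proof}
For $(u,x)\in(s,t]\times\cX$, let $C_{u,x}$ be the cluster with root $(u,x)$, including the root and stopped at time $t$. Put $w=(1-\gamma\one_D)e^{-\varphi}$ and
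\[
\mathsf fV(u,x)=\int_u^t\!\!\int_\cX V(r,y)\,f(r,u,x,dy)\,dr.
\]
Define $V_0=0$ and $V_{n+1}=1-w\,e^{-\mathsf fV_n}$. With $J_n=\varphi+\mathsf fV_n$ this reads
\[
V_{n+1}=1-e^{-J_n}+\gamma\one_De^{-J_n}.
\]
By induction,
\begin{equation}\label{eq:Vn}
0\le V_{n+1}\le1+\gamma,\qquad V_{n+1}\le\gamma\one_D+\varphi+\mathsf fV_n.
\end{equation}
Let $V=\limsup_nV_n$. Iterating the second inequality gives
\begin{equation}\label{eq:Vmean}
V(u,x)\le\bE\sum_{C_{u,x}}(\gamma\one_D+\varphi).
\end{equation}

Recall the exponential formula. Suppose that the points of a Poisson process with finite intensity measure $m$ carry independent real weights $Z$. Then the product of the weights has mean $\exp\{-\int(1-\bE Z)\,dm\}$, provided that $Z\ge0$ or $\int\bE|Z|\,dm<\infty$.

Let $\bar Z_{u,x}$ be $1+\gamma$ raised to the number of points of $C_{u,x}$ with marks in $D$. It dominates the absolute value of the product of $w$ over any part of the cluster. Call $(u,x)$ \emph{good} if $C_{u,x}$ is almost surely finite and $\bE\bar Z_{u,x}<\infty$. The exponential formula for non-negative weights shows that almost all children of a good point are good, and that $\bE\bar Z$ is integrable against their intensity.

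We may therefore apply the formula to signed weights. By induction, at a good point $1-V_n$ is the mean of the product of $w$ over the first $n$ generations of the cluster. By dominated convergence, at a good point we have $V_n\to V$, $1-V=\bE\prod_{C_{u,x}}w$, and
\begin{equation}\label{eq:Veq}
V=1-e^{-J}+\gamma\one_De^{-J},\qquad J=\varphi+\mathsf fV.
\end{equation}

The process $N$ is finite and $\bE[(1+\gamma)^\nu|\cF_s]<\infty$. Hence, by (F2), almost surely $\kappa_s(u,dx)\,du$-almost every root is good, and $\bE\bar Z$ is integrable against this finite measure. The exponential formula for the roots gives \eqref{eq:Yprime}. Since $V\ge0$, and since $\kappa_s$ is affine in $N$ with non-negative coefficients, we have $Y'\in\cY_s$. Finally, \eqref{eq:Vmean} and (F2) give \eqref{eq:jensen}.
\end{proof}

\subsection{Comparison with a gamma law}

\begin{proposition}\label{prop:gamma}
Consider any realization of a Hawkes margin. Let $B\subset S$ be a Borel set with $\rho(B)>0$. Let $\theta\in(0,\infty)$ satisfy $h(r,x,y)\le\theta$ for all $x,y\in B$ and all $r$ in some interval $(0,r_0)$. Put
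\[
c=\theta\rho(B),\qquad m=\wl_t(B),\qquad m_*=\rho(B)\inf_{y\in B}\wl(t,y).
\]
Then for almost every $t$ we have $\bE[\lambda_t(B)|\cG_t]=m$ and
\begin{equation}\label{eq:gamma}
\bE\big[e^{-z\lambda_t(B)}\,\big|\,\cG_t\big]\le(1+cz)^{-m_*/c}\exp\{-(m-m_*)ze^{-cz}\},\qquad z>0.
\end{equation}
\end{proposition}

If $B$ is a single mark, then $m_*=m$, and the right-hand side is the Laplace transform of the gamma law with mean $m$ and scale $c$.

\begin{proof}
Step 1). We have $\bE\int_0^T\lambda_t(B)\,dt=\bE M((0,T]\times B)<\infty$. By the Lebesgue differentiation theorem and Fubini's theorem, for almost every $t$,
\begin{equation}\label{eq:leb}
\frac1\eps\int_t^{t+\eps}\lambda_u(B)\,du\longrightarrow\lambda_t(B)\qquad(\eps\downarrow0)
\end{equation}
almost surely, and the means converge too. By Scheff\'e's lemma the convergence holds in $L^1$. The same is true for $\wl$. Fix such a $t\in(0,T)$. The two averages have the same conditional mean given $\cG_t$, namely $\eps^{-1}\bE[M((t,t+\eps]\times B)|\cG_t]$. This proves the first assertion.

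\medskip
Step 2). Fix $z>0$ and $\eps<r_0\wedge(T-t)$, and put $\gamma=z/\eps$. Choose $t=s_0<\dots<s_q=t+\eps$ with steps so short that Lemma \ref{lem:mom} applies to each of them. Let
\[
\nu_j=M((s_{j-1},s_j]\times B)=N((s_{j-1},s_j]\times D_B),
\]
so that $\bE(1+\gamma)^{\nu_j}<\infty$. Starting from $Y_q=\widetilde Y_q=1$, define
\[
Y_{j-1}=\bE[(1-\gamma)^{\nu_j}Y_j\,|\,\cF_{s_{j-1}}],\qquad
\widetilde Y_{j-1}=\bE[(1-\gamma)^{\nu_j}\widetilde Y_j\,|\,\cG_{s_{j-1}}].
\]
Lemma \ref{lem:signed} applies to $N$, and also to $M$ in its own filtration. It shows inductively that all these variables are well defined and lie in $(0,1]$.

Since $\nu_j$ is $\cG_{s_j}$-measurable, backward induction and the tower property give $\bE[Y_j|\cG_{s_j}]=\widetilde Y_j$. Iterating \eqref{eq:jensen} gives $-\log Y_0\le\gamma\,\bE[\sum_j\nu_j|\cF_t]$. Therefore
\begin{equation}\label{eq:compare}
\bE\Big[\exp\Big\{-z\,\bE\Big[\frac1\eps\int_t^{t+\eps}\lambda_u(B)\,du\,\Big|\,\cF_t\Big]\Big\}\,\Big|\,\cG_t\Big]\le\widetilde Y_0.
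\end{equation}
The right-hand side depends only on the margin.

\medskip
Step 3). By Lemma \ref{lem:mom}, every root is good for $M$ on each of the $q$ intervals. Piecing together \eqref{eq:Yprime} and \eqref{eq:Veq}, we obtain
\[
-\log\widetilde Y_0=\int_t^{t+\eps}\!\!\int_SV(u,x)\,\wl^{\,t}(u,x)\,\rho(dx)\,du.
\]
Here $\wl^{\,t}(u,x)$ is \eqref{eq:own} computed from the points in $(0,t]$, and
\[
V=1-e^{-J}+\gamma\one_Be^{-J},\qquad
J(u,x)=\int_u^{t+\eps}\!\!\int_Sh(r-u,x,y)V(r,y)\,\rho(dy)\,dr\ge0.
\]
Put $W(u)=\int_u^{t+\eps}\int_BV\,d\rho\,dr$ and $\omega=\rho(S)\int_0^\eps\bar h$. Note that $W\le\rho(B)(z+\eps)$, and that $V\le1$ outside $B$. Hence, for $x\in B$, we have $J(u,x)\le\theta W(u)+\omega$, and so
\begin{equation}\label{eq:Vlow}
V(u,x)\ge\gamma e^{-\omega}e^{-\theta W(u)}.
\end{equation}
Integrating \eqref{eq:Vlow} over $B$ gives $-(e^{\theta W})'\ge c\gamma e^{-\omega}$ almost everywhere. Integrating this inequality and \eqref{eq:Vlow} in time, we get
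\begin{equation}\label{eq:two}
W(t)\ge\frac{\rho(B)}c\log(1+cze^{-\omega}),\qquad
\int_t^{t+\eps}V(u,x)\,du\ge ze^{-\omega-c(z+\eps)}\quad(x\in B).
\end{equation}

Almost surely $M$ has no point at time $t$. Then $\wl^{\,t}(u,\cdot)\to\wl(t,\cdot)$ uniformly as $u\downarrow t$. On $B$, write $\wl(t,\cdot)$ as its infimum plus a non-negative remainder. Apply the first bound of \eqref{eq:two} to the infimum and the second to the remainder. This gives
\[
\liminf_{\eps\downarrow0}\big(-\log\widetilde Y_0\big)\ge\frac{m_*}c\log(1+cz)+(m-m_*)ze^{-cz}.
\]
By \eqref{eq:leb}, the left-hand side of \eqref{eq:compare} converges in $L^1$ to the left-hand side of \eqref{eq:gamma}. The proof is complete.
\end{proof}

\subsection{Proof of the upper bounds}

Fix a realization, an integer $L\ge0$ and a rational $\eps>0$. The set $K=\{a\le L\}$ is compact. Let $\cP_n$ be nested finite Borel partitions of $K$ with mesh tending to zero. By compactness and the definition of $a$, for large $n$ every $B\in\cP_n$ of positive measure satisfies the hypothesis of Proposition \ref{prop:gamma} with $\theta_B=\inf_Ba+\eps$. If $\rho(B)=0$, then $\lambda_t(B)=0$ almost everywhere, and we discard $B$. Only countably many sets and constants occur, so one null set of times can be excluded for all of them.

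By Proposition \ref{prop:gamma} and \eqref{eq:frullani},
\[
\bE[\ell(\lambda_t(B),m)|\cG_t]=\int_0^\infty\Big(\bE[e^{-z\lambda_t(B)}|\cG_t]-e^{-zm}\Big)\frac{dz}{z^2}\le\Phi(c,m_*,m),
\]
with $\Phi$ defined in \eqref{eq:Phi}. The sums $\sum_{B\in\cP_n}\ell(\lambda_t(B),\wl_t(B))$ increase to $H(\one_K\lambda_t|\one_K\wl_t)$. This is the usual approximation of relative entropy by generating partitions \cite{Gray}. Since $\Phi$ is homogeneous, we obtain
\[
\bE[H(\one_K\lambda_t|\one_K\wl_t)|\cG_t]\le\liminf_n\sum_{B\in\cP_n}\rho(B)\,\Phi\Big(\theta_B,\ \inf_B\wl(t,\cdot),\ \frac{\wl_t(B)}{\rho(B)}\Big).
\]
The function $\wl(t,\cdot)$ is continuous and positive, and $a$ is continuous and bounded on $K$. By Lemma \ref{lem:Psi} the sums converge to $\int_K\Psi_{a(y)+\eps}(\wl(t,y))\,\rho(dy)$. Letting $\eps\downarrow0$ gives
\begin{equation}\label{eq:local}
\bE[H(\one_K\lambda_t|\one_K\wl_t)|\cG_t]\le\int_K\Psi_{a(y)}(\wl(t,y))\,\rho(dy).
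\end{equation}
If $\rho(a=\infty)>0$, the upper bound in i) is infinite. Otherwise neither $\lambda_t$ nor $\wl_t$ charges $\{a=\infty\}$, and the bound follows by letting $L\to\infty$. The comparison with the trace is the inequality $\Psi_a\le a/2$.

We turn to ii). Let $S_0=\{a=0\}$. By \eqref{eq:local} with $L=0$, for almost every $t$ we have $\lambda_t(S_0)=\wl_t(S_0)$ almost surely. Fix such a $t$, and let $(T_n,X_n)$ be the successive points of $N$. The equality says that
\begin{equation}\label{eq:zero}
g_0+\sum_{T_n<t}g(T_n,X_n)=0,
\end{equation}
where $g_0$ and $g$ are deterministic and $g(s,x)=f(t,s,x,D_{S_0})$ whenever $x_i=\Delta$.

With positive probability $N$ has no point before $t$, so $g_0=0$. On $\{T_n<t\}$, given the first $n$ points, there is a positive probability that no further point occurs before $t$, because the kernels have finite time integrals. So every partial sum in \eqref{eq:zero} vanishes almost surely, and hence so does every term. Thus events that do not involve $i$ contribute nothing to the intensity of marks in $S_0$. It follows that
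\[
\cE\le\bE\int_0^T\lambda_t(S\setminus S_0)\,dt=\bE\,M\big((0,T]\times\{a>0\}\big).
\]
This proves both upper bounds. \qed

\begin{remark}
The positivity of the kernels enters through \eqref{eq:Vn}. No such bound holds for general point processes. For example, the departures from a stationary $M/M/1$ queue form a Poisson process \cite{Bur}, although their intensity in the joint filtration depends on the arrivals.
\end{remark}

\section{Construction of nearly extremal realizations}\label{sec:constr}

\subsection{P\'olya blocks}

For $k>0$ and $p\in(0,1)$, let $\NB(k,p)$ be the negative binomial law with generating function $R(\xi)^k$, where
\begin{equation}\label{eq:R}
R(\xi)=\frac{1-p}{1-p\xi}=\exp\sum_{m\ge1}\frac{p^m}m(\xi^m-1).
\end{equation}
Its mean is $kp/(1-p)$. For $\alpha>0$ put
\begin{equation}\label{eq:b}
b_\alpha(\tau)=\frac{\alpha(1-p)}{1-p+pe^{-\alpha\tau}}\ge\alpha(1-p),\qquad\tau\ge0.
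\end{equation}

Let $M^*$ be a generalized Hawkes process whose intensity has a density as in (F3). Let $I=(u,u+\delta]$, where $\delta\le u\le T-\delta$, and let $B$ be a set of marks. We call $I\times B$ a \emph{P\'olya block} if, for $t\in I$, the intensity of $M^*$ restricted to $B$ is
\begin{equation}\label{eq:block}
\alpha\,(k+A_t)\,Q(dy),\qquad A_t=M^*((u,t)\times B).
\end{equation}
Here $\alpha>0$, $Q$ is a probability on $B$, and $k$ is a positive constant plus the integral of a deterministic finite non-negative function against the points of $M^*$ in $(0,u-\delta]$.

\begin{lemma}\label{lem:replace}
Fix $p\in(0,1)$ and finitely many disjoint P\'olya blocks of $M^*$. For each block make the following two changes.
\begin{itemize}
\item[a)] Add new points, called its \emph{carriers}, with sizes $m\ge1$. Carriers of size $m$ have intensity $kp^m/(m\delta)$ on $(u-\delta,u]$ and zero elsewhere. Let $n$ be the sum of their sizes.
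\item[b)] Replace \eqref{eq:block} by $b_\alpha(t-u)(k+n+A_t)\,Q(dy)$.
\end{itemize}
Leave all other intensities unchanged as functions of the points that are not carriers. The result is a generalized Hawkes process, and deleting its carriers gives a process with the law of $M^*$. Given the past at time $u-\delta$, the variable $n$ has the law $\NB(k,p)$.
\end{lemma}

\begin{proof}
The new intensities are affine in the past with deterministic non-negative coefficients. Write down the density (F3) and fix the points that are not carriers. This fixes $k$ for each block.

The factor belonging to the carriers of a block is the density of a Poisson process. By \eqref{eq:R}, under this Poisson law $n$ is distributed as $\NB(k,p)$. These carriers enter only one other factor, the one belonging to $I\times B$. That factor is the density of a counting process with intensity $b_\alpha(t-u)(k+n+A_t)$ and independent marks of law $Q$. By Lemma \ref{lem:polya}, its average over $n$ is the density corresponding to \eqref{eq:block}.

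Integrating out all carriers therefore gives the density of $M^*$. In particular the finite configurations have total probability one, so there is no explosion. The last assertion holds because the intensity of the carriers is known at time $u-\delta$.
\end{proof}

\subsection{The construction}

Fix a Hawkes margin, $L\in(0,\infty)$, $p\in(0,1)$ and $\delta=T/q$ with an integer $q\ge2$.

\medskip
Step 1). Partition $S$ into finitely many Borel cells of diameter at most $\delta$. For a cell $B$ put
\[
a_B=L\wedge\inf\{h(r,x,y):\ 0<r\le\delta,\ x,y\in B\}.
\]
Call $B$ \emph{active} if $a_B\rho(B)>0$. For an active cell $B$ and $I=(u,u+\delta]$, with $u\in\{\delta,2\delta,\dots,T-\delta\}$, put
\[
r_{I,B}=\inf_{I\times B}\mu+\int_{(0,u-\delta]\times S}\ \inf_{t\in I,\,y\in B}h(t-s,x,y)\,M(ds,dx).
\]

\medskip
Step 2). Define a process $M^*$ with marks in $S\times\{\Delta,*\}$, and let $M$ be its projection to $S$. For $(t,y)\in I\times B$ as in Step 1, the mark $(y,*)$ has the intensity density
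\[
r_{I,B}+a_BA_t,\qquad A_t=M^*\big((u,t)\times B\times\{*\}\big),
\]
with respect to $\rho$. Elsewhere this density is zero. The mark $(y,\Delta)$ receives the rest of $\wl(t,y)$.

By the choice of the infima, the rest is an affine function of the past with non-negative coefficients. So $M^*$ is a generalized Hawkes process, and by (F1) its projection $M$ has the prescribed law. Each set $I\times(B\times\{*\})$ is a P\'olya block with
\[
\alpha=a_B\rho(B),\qquad k=r_{I,B}/a_B,\qquad Q=\rho(\,\cdot\,|B).
\]

\medskip
Step 3). Apply Lemma \ref{lem:replace} to all these blocks. Take $E_1=S$, and let $E_2$ consist of $*$ and of the pairs (block, size). Give each carrier the mark $(\Delta,(\text{block},\text{size}))$. We obtain a bivariate GMHP $N$ whose first coordinate has the law of $M$. The starred events are its common events.

\subsection{Justification and end of the proof of Theorem \ref{thm:main}}\label{sec:just}

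For $(t,y)$ in a block, the density of $\lambda_t$ is
\begin{equation}\label{eq:full}
\lambda(t,y)=\wl(t,y)-r_{I,B}-a_BA_t+\frac{b_\alpha(t-u)}{\rho(B)}\,(k+n+A_t).
\end{equation}
Let $q\to\infty$ with $L$ and $p$ fixed. Fix $t\in(0,T)$ and $y$ with $a(y)>0$. Outside a $\rho$-null set of $y$, the cell of $y$ has positive measure for every $q$. Put $a'=a(y)\wedge L$. For the block containing $(t,y)$ we have
\[
a_B\to a',\qquad b_\alpha(t-u)/\rho(B)\to(1-p)a'.
\]

The law of $M$ does not depend on $q$. Hence $\bP(A_t>0)\to0$, and by the continuity of $\mu$ and $h$ we have $r_{I,B}-\wl(t,y)\to0$ in probability. Given $k$, the variable $n$ has the law $\NB(k,p)$. It follows from \eqref{eq:full} that the pair $(\lambda(t,y),\wl(t,y))$ converges in law to
\[
\big((1-p)(\wl+a'n'),\ \wl\big),\qquad\wl=\wl(t,y),
\]
where $n'$ has the law $\NB(\wl/a',p)$ given $\wl$. By Lemma \ref{lem:polya}, as $p\uparrow1$ the conditional law of the first entry tends to the gamma law with mean $\wl$ and scale $a'$.

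The function $\ell$ is non-negative and continuous on $[0,\infty)\times(0,\infty)$. So Fatou's lemma and Lemma \ref{lem:Psi} give
\[
\liminf_{p\uparrow1}\ \liminf_{q\to\infty}\ \cT\ge\bE\int_0^T\!\!\int_S\Psi_{a(y)\wedge L}(\wl(t,y))\,\rho(dy)\,dt.
\]
Letting $L\to\infty$ and using Fatou's lemma again proves i).

The contribution of a block to $\cE$ is $\bE n\int_Ib_\alpha(t-u)\,dt$. By \eqref{eq:b} it is at least
\[
\frac{p\,\bE k}{1-p}\,\alpha(1-p)\,\delta=p\,\delta\rho(B)\,\bE r_{I,B}.
\]
Summing over the blocks and applying Fatou's lemma, we get
\[
\liminf_{q\to\infty}\cE\ge p\,\bE\int_0^T\wl_t(\{a>0\})\,dt.
\]
Letting $p\uparrow1$ proves ii).

A realization is strongly consistent exactly when $\cT=0$. Since $\Psi_a>0$ for $a>0$, assertion iii) follows from i). Only bivariate realizations with $N^1=M$ were used for the lower bounds. The proof of Theorem \ref{thm:main} is complete. \qed

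\section{Structures with several Hawkes margins}\label{sec:several}

Let $d\ge2$, and let $(S_i,\rho_i,\mu^i,h^i)$, $i=1,\dots,d$, be Hawkes margins. A \emph{structure} for them is a GMHP of dimension $d$, together with Borel maps $\pi_i:E_i\to S_i$, that realizes the $i$-th margin through its $i$-th coordinate for every $i$. We denote the resulting processes by $M^1,\dots,M^d$.

\subsection{Excitation graphs}

The \emph{excitation graph} of a structure has an arrow $j\to i$ if there is a positive expected number of events that involve $i$ and whose parent involves $j$ but not $i$.

\begin{theorem}\label{thm:graph}
A directed graph on $\{1,\dots,d\}$ without loops is the excitation graph of a structure for the given margins if and only if $\tr h^i>0$ for every vertex $i$ at which an arrow ends. In that case the structure can be chosen with no common events, with countably many auxiliary labels, and so that each labelled coordinate $N^i$ is a generalized Hawkes process in its own filtration.
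\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:main} ii).

For sufficiency, let $e$ be an arrow ending at $i$. The diagonal limit of $h^i$ is positive at some point of the support of $\rho_i$. Hence there are a ball $B_e\subset S_i$ of positive measure and constants $\theta,\delta>0$ such that $h^i\ge\theta$ on $(0,\delta]\times B_e\times B_e$. We take the same $\theta$ and $\delta$ for all arrows. We also take $\delta$ so small that there are pairwise disjoint intervals $(u_e-\delta,u_e+\delta]$ in $[T/2,T]$.

Fix a constant $k>0$. Define a labelled version $M^{i*}$ of the $i$-th margin by splitting its intensity density $\wl^i(t,y)$ as follows.
\begin{itemize}
\item For an arrow $e$ leaving $i$ and $m\ge1$, the label $(e,m)$ has density $k2^{-m}/(m\delta\rho_i(S_i))$ on $(u_e-\delta,u_e]\times S_i$.
\item For an arrow $e$ ending at $i$, the label $e$ has density $\theta(k+A^e_t)$ on $(u_e,u_e+\delta]\times B_e$. Here $A^e_t$ counts the earlier points with label $e$.
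\item The label $0$ receives the rest.
\end{itemize}
The baselines are bounded away from zero on $[T/2,T]$. So for small $k$ the rest has non-negative coefficients, and $M^{i*}$ is a generalized Hawkes process. By (F1), forgetting the labels gives the $i$-th margin. Each label $e$ defines a P\'olya block with $\alpha_e=\theta\rho_i(B_e)$.

Now define $N$ with no common events. Give each coordinate the intensities just listed, with one exception. The density of the label $e$ becomes
\[
b_{\alpha_e}(t-u_e)\,(k+n_e+A^e_t)/\rho_i(B_e),
\]
where $p=1/2$, and $n_e$ is the sum of the numbers $m$ over the points labelled $(e,m)$. These points belong to the coordinate at which $e$ starts.

The points labelled $(e,m)$ are immigrants, and there are finitely many of them. The offspring intensities of all other points are dominated by an integrable convolution kernel. So $N$ does not explode.

Consider $N^i$ together with the times and labels of the points $(e,m)$ for the arrows $e$ ending at $i$. The intensities of this process depend only on its own past, and they are those of Lemma \ref{lem:replace} applied to $M^{i*}$. By (F1) and that lemma, $N^i$ has the law of $M^{i*}$. The only excitation between different coordinates is through the variables $n_e$, and these have positive means. So the excitation graph is the given one.
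\end{proof}

\subsection{Dependence without common events}

Let $\cI$ be the relative entropy of the law of $(M^1,\dots,M^d)$ with respect to the product of its marginal laws. For $d=2$ this is the mutual information.

\begin{theorem}\label{thm:info}
If a structure has common events with positive probability, then $\cI=\infty$. Otherwise
\begin{equation}\label{eq:info}
\cI\le\frac T2\sum_{i=1}^d\tr h^i.
\end{equation}
In particular, if all traces vanish and there are no common events, then $M^1,\dots,M^d$ are independent. No constant smaller than $1/2$ makes \eqref{eq:info} valid for all pairs of Hawkes margins.
\end{theorem}

\begin{proof}
Under the product law, simultaneous points have probability zero. This gives the first assertion.

Suppose that there are no common events and that all traces are finite. By Theorem \ref{thm:main}, the transfer entropies $\cT_i$ are finite, so the intensities of the $M^i$ in $(\cF_t)$ have densities $\lambda^i(t,y)$. Regard $(M^1,\dots,M^d)$ as one point process with marks in the disjoint union of the $S_i$. Its intensity densities $\bar\lambda^i(t,y)$ in its own filtration are the predictable projections of $\lambda^i(t,y)$. Under the product law they are $\wl^i(t,y)>0$. By (F3), the logarithm of the likelihood ratio is
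\[
\sum_i\Big(\int\log(\bar\lambda^i/\wl^i)\,dM^i-\int_0^T\!\!\int_{S_i}(\bar\lambda^i-\wl^i)\,d\rho_i\,dt\Big).
\]
Its negative part is integrable, because $x\log^-(x/m)\le m$. Taking expectations and applying Jensen's inequality gives
\begin{equation}\label{eq:Iformula}
\cI=\sum_i\bE\int_0^T\!\!\int_{S_i}\ell(\bar\lambda^i,\wl^i)\,d\rho_i\,dt\le\sum_i\cT_i.
\end{equation}
Now \eqref{eq:info} follows from Theorem \ref{thm:main} i).

For optimality, let the first margin be unmarked, with positive constants $\mu$ and $h\equiv a$. Put $k=\mu/a$ and $\delta=T/q$. On each interval $(u,u+\delta]$, $u=\delta,\dots,T-\delta$, split off a starred label with intensity $a(k+A_t)$, and apply Lemma \ref{lem:replace} to these blocks. Keep the star as an auxiliary mark of the first coordinate. Let the carriers, with their sizes, form the second coordinate, and continue them at the same rates, with no effect, on $(T-\delta,T]$.

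Since $k$ is constant, the second coordinate is a homogeneous marked Poisson process. It is a Hawkes margin with zero kernel on the one-point compactification of the positive integers, with $\rho_2(\{m\})=p^m/m$ and baseline $k/\delta$. There are no common events.

On the event that $M^1$ has no point before $t\in(u,u+\delta]$, we have $\wl^1_t=\mu$ and $\bar\lambda^1_t=b_a(t-u)(k+n)$. This event has probability $e^{-\mu t}$. Up to a set of probability at most $2\mu\delta$, it coincides with an event that is known at time $u-\delta$, and hence is independent of $n$. As in Section \ref{sec:just}, formula \eqref{eq:Iformula} gives
\[
\liminf_{p\uparrow1}\ \liminf_{q\to\infty}\ \cI\ge Te^{-\mu T}\Psi_a(\mu).
\]
The sum of the traces is $a$. By Lemma \ref{lem:Psi}, the ratio $e^{-\mu T}\Psi_a(\mu)/a$ tends to $1/2$ if we let $a\downarrow0$ and then $\mu\downarrow0$.
\end{proof}

\section{Markovian aspects: a realization with convolution kernels}\label{sec:markov}

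The construction of Section \ref{sec:constr} uses a time grid and common events. For a class of smooth unmarked margins neither is needed. The hidden state is then an immigration--death chain whose conditional law remains negative binomial, in the manner of the intertwinings of Rogers and Pitman \cite{RP}.

\begin{theorem}\label{thm:homog}
Consider an unmarked Hawkes margin, with $\rho$ of mass one, such that $\mu,h\in C^1[0,T]$, $\mu(0)=0$ and $a=h(0)>0$. Suppose that $\mu'\ge-\beta\mu$ and $h'\ge-\beta h$ for some $\beta\ge0$. Then for every $p\in(0,1)$ there is a bivariate realization with $N^1=M$, with no common events, and with $f(t,s,x,dy)$ depending on $(t,s)$ only through $t-s$, such that
\[
\cE=p\,\bE M((0,T]).
\]
As $p\uparrow1$, its transfer entropy tends to the supremum in Theorem \ref{thm:main} i).
\end{theorem}

\begin{proof}
Put $b=(1-p)a$, and choose $\sigma>0$ with $(1-p)(a+\sigma)\ge\beta$. Let
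\[
k_t=\frac{\wl_t}a,\qquad\dot k_t=\frac1a\Big(\mu'(t)+\int_{(0,t)}h'(t-s)\,N^1(ds)\Big).
\]
An event of $N^2$ is a batch of $m\ge1$ units. Its mark lists their lifetimes, which are independent exponential variables with rate $\sigma$. Batches of size $m$ have intensity
\[
p^m\big((1-p)(a+\sigma)k_t+\dot k_t/m\big).
\]
Let $n_t$ be the number of units alive just before $t$, and give $N^1$ the intensity $b(k_t+n_t)$. By the choice of $\sigma$, all these intensities are affine in the past, with non-negative convolution kernels and non-negative baselines.

Fix the points $t_1<t_2<\cdots$ of $N^1$. In the density (F3), the factor of $N^2$ is then the density of a Poisson process. Under this Poisson law, $n$ is an immigration--death chain that starts from zero and has all moments. For $\xi\in[0,1]$ let $G_t(\xi)$ be the mean, under this law, of
\[
\xi^{n_t}\prod_{t_j\le t}b(k_{t_j}+n_{t_j})\,\exp\Big\{-\int_0^tb(k_u+n_u)\,du\Big\}.
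\]
Thus $G_t(1)$ is the density of $N^1$ on $(0,t]$, and $G_t(\xi)/G_t(1)$ is the conditional generating function of $n_t$. By Dynkin's formula and \eqref{eq:R}, between the times $t_j$ we have
\[
\partial_tG=\big(\sigma(1-\xi)-b\xi\big)\partial_\xi G+\big((a+\sigma)k_t(R-1)+\dot k_t\log R-bk_t\big)G.
\]
At $t_j$, the function $G$ is replaced by $b(k_{t_j}G+\xi\partial_\xi G)$. Together with $G_0=1$, these relations determine $G$ by the method of characteristics, because the flow of $\sigma(1-\xi)-b\xi$ preserves $[0,1]$.

We have the identities
\[
(1-\xi)R'/R=1-R,\qquad b(1+\xi R'/R)=aR.
\]
Also $k_0=0$, the function $k$ jumps by one at each $t_j$, and its derivative between these times is $\dot k$. Substitution now shows that the solution is
\[
G_t(\xi)=R(\xi)^{k_{t+}}\prod_{t_j\le t}\wl_{t_j}\,\exp\Big\{-\int_0^t\wl_u\,du\Big\}.
\]
Setting $\xi=1$ shows that there is no explosion and that $N^1$ has the law of $M$. Moreover, $n_t$ has the law $\NB(k_t,p)$ given $\cG_t$. Hence $\bE[bn_t|\cG_t]=p\wl_t$, which gives the value of $\cE$.

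As $p\uparrow1$, the conditional law of $b(k_t+n_t)$ tends to the gamma law with mean $\wl_t$ and scale $a$. Fatou's lemma and the upper bound of Theorem \ref{thm:main} give the last assertion.
\end{proof}

\section{Applications}\label{sec:app}

We indicate what the results say in the three fields considered in \cite{BJN}. In each case the margin is assumed to be exactly a Hawkes margin in the sense of Definition \ref{def:margin}.

\subsection{Seismology}

Consider a space--time ETAS model \cite{Oga} on a compact region, with bounded magnitudes, with continuous positive background rate, spatial kernel and magnitude density, and with Omori decay $(t+c)^{-p}$, $c>0$. Its diagonal limit is positive and finite everywhere. By Theorem \ref{thm:main}, even a perfect local fit is compatible with a joint model in which nearly all local shocks are directly triggered from outside. By Theorem \ref{thm:graph}, regional ETAS models can be joined along any directed graph without changing their laws, if auxiliary marks and time-dependent kernels are allowed. In every such model, the rest of the system improves the expected logarithmic score of local forecasts by at most $\frac12\tr h$ per unit of time.

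\subsection{Epidemiology}

Kernels proportional to a lognormal density, or to a gamma or Weibull density with shape greater than one, vanish at zero. Suppose that the cases in one population form a Hawkes process with such a kernel. Then, in any GMHP containing it, events outside that population trigger none of its cases. Two such populations can be dependent only if they have common events.

\subsection{Finance}

Suppose that the price changes of two assets are unmarked Hawkes processes with kernels $a_ie^{-\beta_it}$. In any GMHP without co-jumps that has these margins, their mutual information is at most $(a_1+a_2)/2$ per unit of time. This holds however large the baselines are and however close the margins are to criticality. Stronger dependence requires co-jumps.

\section{Appendix}

\subsection{Exponential moments on short intervals}

\begin{lemma}\label{lem:mom}
Consider a Hawkes margin and let $\gamma>0$. There is $\vartheta>0$ with the following property. For every interval $I\subset(0,T]$ of length at most $\vartheta$, and for the cluster $C$ of any root,
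\[
\bE(1+\gamma)^{C(I\times S)}\le2+2\gamma,\qquad\bE(1+\gamma)^{M(I\times S)}<\infty.
\]
\end{lemma}

\begin{proof}
Let $g=\rho(S)\bar h$. Choose $\zeta>0$ with $\int_0^Tg(r)e^{-\zeta r}dr\le1/4$. Then choose $\vartheta$ so that the integral of $2\gamma g$ over any interval of length at most $\vartheta$ is at most $e^{-\zeta T}/4$.

Let $1+W_n(u,x)$ be the first expectation in the statement, for the root $(u,x)$ and with the cluster cut to its first $n$ generations. Then $W_0=0$ and
\[
W_{n+1}=(1+\gamma\one_I)e^{J_n}-1,\qquad J_n(u,x)=\int_u^T\!\!\int_Sh(r-u,x,y)W_n(r,y)\,\rho(dy)\,dr.
\]
Suppose that $W_n(u,x)\le e^{-\zeta u}+2\gamma\one_I(u)$ for all $(u,x)$. Then $J_n\le e^{-\zeta u}/2$, so $e^{J_n}-1\le e^{-\zeta u}$ and $e^{J_n}\le2$. Hence $W_{n+1}$ satisfies the same bound. Monotone convergence proves the first inequality. By (F2) and the exponential formula, the second expectation is at most $\exp\{(1+2\gamma)\int_0^T\int_S\mu\,d\rho\,dt\}$.
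\end{proof}

\subsection{Two entropy functions}

For $x\ge0$ and $m>0$ we have
\begin{equation}\label{eq:frullani}
\ell(x,m)=\int_0^\infty\big(e^{-zx}-e^{-zm}+z(x-m)e^{-zm}\big)\frac{dz}{z^2},
\end{equation}
and the integrand is non-negative. Indeed, both sides vanish at $x=m$, and by Frullani's integral both have derivative $\log(x/m)$ in $x$. For $c>0$ and $0<m_*\le m$ define
\begin{equation}\label{eq:Phi}
\Phi(c,m_*,m)=\int_0^\infty\Big((1+cz)^{-m_*/c}\exp\{-(m-m_*)ze^{-cz}\}-e^{-zm}\Big)\frac{dz}{z^2}.
\end{equation}

\begin{lemma}\label{lem:Psi}
The function $\Phi$ is continuous and homogeneous of degree one. If $\Gamma$ is gamma distributed with mean $m$ and scale $a\in(0,\infty)$, then
\[
\Phi(a,m,m)=\bE\,\ell(\Gamma,m)=\Psi_a(m)\in(0,a/2).
\]
For fixed $m$, the map $a\mapsto\Psi_a(m)$ is continuous on $[0,\infty]$, and $\Psi_a(m)/a\to1/2$ as $a\downarrow0$.
\end{lemma}

\begin{proof}
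Both terms in the bracket in \eqref{eq:Phi} lie in $[0,1]$ and equal $1-mz+O(z^2)$, locally uniformly in the parameters. So $\Phi$ is continuous by dominated convergence. Homogeneity follows by rescaling $z$.

The first equality follows from \eqref{eq:frullani}. With $k=m/a$ we have $\bE[\Gamma\log\Gamma]=m(\psi(k+1)+\log a)$, which gives the second. By Binet's formula,
\[
\frac{\Psi_a(m)}a=\int_0^\infty\Big(\frac1s-\frac1{e^s-1}\Big)ke^{-ks}\,ds.
\]
The bracket lies in $(0,1/2)$ and tends to $1/2$ as $s\downarrow0$. This gives the bounds and the behaviour as $a\downarrow0$. Formula \eqref{eq:Psi} shows that $\Psi_a(m)\to\infty$ as $a\to\infty$.
\end{proof}

\subsection{Mixtures of P\'olya processes}

\begin{lemma}\label{lem:polya}
Let $n$ have the law $\NB(k,p)$. Consider a counting process which, given $n$, has intensity $b_\alpha(\tau)(k+n+A_\tau)$, where $A_\tau$ is the number of its points before $\tau$. Its law is that of the counting process with intensity $\alpha(k+A_\tau)$. Moreover, as $p\uparrow1$, the variable $(1-p)(k+n)$ converges in law to the gamma law with shape $k$ and scale one.
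\end{lemma}

\begin{proof}
Let $\Gamma$ be gamma distributed with shape $k'$ and scale $s$. By Bayes' formula, the mixed Poisson process with rate $\Gamma e^{\alpha\tau}$ has, in its own filtration, the intensity
\[
\frac{e^{\alpha\tau}\,(k'+A_\tau)}{1/s+(e^{\alpha\tau}-1)/\alpha}.
\]
For $(k',s)=(k,\alpha)$ this is $\alpha(k+A_\tau)$. For $(k',s)=(k+n,\alpha(1-p))$ it is $b_\alpha(\tau)(k+n+A_\tau)$. So it suffices to compare the mixing laws. With $\xi=(1+\alpha(1-p)z)^{-1}$, the Laplace transform of the second mixing law, averaged over $n$, is
\[
\bE\,\xi^{k+n}=\Big(\frac{1-p}{\xi^{-1}-p}\Big)^k=(1+\alpha z)^{-k}.
\]
This is the Laplace transform of the first. Taking instead $\xi=e^{-(1-p)z}$, the middle expression tends to $(1+z)^{-k}$ as $p\uparrow1$, which proves the last assertion.
\end{proof}

\end{document}
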